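# Exact Low Rank Rating Prediction under Arbitrary Sampling: An Algorithm and Low-Degree Lower Bounds Exponential in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of predicting the ratings that $T$ users give to $n$ items, when the score matrix has rank at most $k$ and its entries are observed under an arbitrary unknown distribution. If running time is ignored, $O(k(n+T))$ noiseless samples give constant accuracy. We ask how many samples an efficient method needs. For $b$-bit integer ratings and score matrices with finite binary expansions, we give a polynomial-time algorithm that predicts all but an $\epsilon$ fraction of the ratings exactly from $(n+T)\,O(b)^{k+2}/\epsilon^2$ samples, without incoherence. If an $\eta$ fraction of the ratings is corrupted, its error is at most $6\eta+\epsilon$. We then show that low-degree polynomials cannot avoid the exponential dependence on $k$. On noiseless $\pm1$ instances with $T=n$ and $k=\Theta(\log\log n)$, predictors of degree below $(\log n)^{3/2}$ need $2^{\Omega(k)}$ ratings per user. We also prove a sum-of-squares lower bound, and we rule out $\mathrm{poly}(k,\log n)$ ratings per user at every polylogarithmic degree. These lower bounds are unconditional, but concern restricted models of computation. They use a private information retrieval scheme over the reals to hide a three-way parity problem inside a low rank matrix.

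## 1. Introduction

A recommender system has to learn one ranking for each of its users, and each user supplies little data. The usual remedy is to assume that all rankings are combinations of $k$ basic ones. Cheng et al. (2018) build Factorization RankSVM on this assumption, with the aim of saving both time and samples. Their analysis lets the observations follow any distribution. This matters in practice, because users choose what they rate.

However, their guarantee depends on the nuclear norm of the model rather than its rank. The same gap runs through the matrix completion literature. Distribution-free bounds that depend only on the rank require solving an NP-hard fitting problem. Efficient methods either restrict the sampling pattern or pay for the ratio between the largest score and the required precision.

We therefore ask what the low rank assumption alone gives to an efficient learner. We study the question in its most favorable form. The learner sees exact ratings rather than comparisons, it is tested on the distribution it was trained on, and its output need not have low rank.

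Our algorithm rests on a simple fact: modulo a prime $p$, a rank $k$ matrix has at most $p^k$ different rows, however large its entries are. Each residue can thus be learned by a convex program, and the residues determine the rating. The cost is exponential in $k$, which may look like an artifact of the reduction. Our main result is that, for low-degree methods, an exponential cost is necessary.

We make three contributions.

- We give a polynomial-time algorithm for exact prediction under arbitrary sampling. For $b$-bit ratings and scores with finite binary expansions, it uses $(n+T)\,O(b)^{k+2}/\epsilon^2$ samples and tolerates corrupted ratings (Theorem 1). This is nearly linear for fixed rank and polylogarithmic $b$.
- We construct noiseless $\pm1$ instances on which polynomials of degree below $(\log n)^{3/2}$ need $2^{\Omega(k)}$ ratings per user, although $O(k)$ suffice statistically. The algorithm needs $2^{O(k)}$. The construction extends to every polylogarithmic degree, with a smaller gap in terms of $k$, and to sum-of-squares refutation (Theorem 2).
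- We show that fitting the $\pm1$ ratings of a rank $k$ matrix can require nuclear norm $2^{\Omega(k)}\sqrt{nT}$ (Proposition 1).

## 2. Related Work

**Exact matrix completion.** Nuclear norm minimization recovers an incoherent matrix from uniformly sampled entries (Candès & Recht, 2009; Recht, 2011). Later work covers expander patterns (Bhojanapalli & Jain, 2014) and patterns that contain a uniform sample (Cheng & Ge, 2018). Kelner et al. (2023) complete most rows and columns without incoherence, again under uniform sampling. None of these results allows an arbitrary distribution.

**Distribution-free bounds.** Srebro et al. (2004) bound the generalization error of rank constrained predictors. Srebro & Shraibman (2005) and Shamir & Shalev-Shwartz (2014) treat the max norm and the nuclear norm, and Cheng et al. (2018) treat multi-user ranking. Our algorithm uses max-norm learning as a subroutine. Reducing inner products modulo small primes is a familiar device in communication complexity (Chattopadhyay et al., 2019). Our last step is Chinese remainder decoding (Goldreich et al., 2000).

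**Hardness of completion.** Peeters (1996), Hardt et al. (2014) and Chawin & Haviv (2025) show that it is hard to *find a completion of low rank*. This does not prevent a learner from predicting well with a matrix of high rank, as ours does. Lower bounds for such learners have been derived from random 3-ary constraints for sparse halfspaces (Daniely et al., 2013) and for tensor completion (Barak & Moitra, 2016). There an example has three indices, whereas a matrix entry has only two. Hatami et al. (2020) show that small *sign* rank does not imply a large margin. Our instances agree with a low rank matrix in value.

**Tools for the lower bound.** We use the low-degree framework (Hopkins, 2018; Schramm & Wein, 2022) and the pseudo-expectations of Grigoriev (2001) and Schoenebeck (2008). Lemma 4 adapts the two-server private information retrieval scheme of Dvir & Gopi (2016) to the reals, using the set system of Frankl & Wilson (1981). The predicate in (5), and the separate treatment of short and long parities, come from Mossel et al. (2006).

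Table 1 compares the guarantees.

*Table 1.* Exact prediction of most ratings from noiseless data. The max-norm column assumes that all scores, sampled or not, are smaller than $2^b$.

| | Ours | Rank constrained fit | Max norm | Recht (2011) | Kelner et al. (2023) |
|---|---|---|---|---|---|
| Arbitrary sampling | ✓ | ✓ | ✓ | ✗ | ✗ |
| No incoherence or bound on unsampled scores | ✓ | ✓ | ✗ | ✗ | ✓ |
| Polynomial time | ✓ | ✗ | ✓ | ✓ | ✓ |
| Samples divided by $n+T$ | $O(b)^{k+2}$ | $O(k)$ | $O(4^bk)$ | $\tilde O(k)$ | $\tilde O(k^{1+o(1)})$ |

## 3. Problem Setting

We observe $m$ independent triples $(i,j,y)$ from an unknown distribution. Here $i\in[T]$ is a user, $j\in[n]$ is an item, and the rating $y$ is an integer with $|y|<2^b$. Fixed-point ratings can be rescaled to this form. The error of a matrix $X$ is
$$\mathrm{err}(X)=\Pr[X_{ij}\ne y].$$

We call a matrix *dyadic* if every entry is an integer divided by a power of two. Every matrix stored in binary floating point is dyadic, at any precision. The score matrix $M\in\mathbb R^{T\times n}$ is any dyadic matrix of rank at most $k$, and we write $\eta=\mathrm{err}(M)$. The data are *noiseless* if $\eta=0$. Entries of $M$ that are never sampled may be arbitrarily large.

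This is the model of Cheng et al. (2018) with one indicator feature for each item, and with ratings as feedback. Exact ratings determine all comparisons between the rated items. Conversely, a $\pm1$ rating is the outcome of a comparison with an extra item of score zero. Our lower bounds therefore apply to their ranking problem too.

**Naive approaches.** Treating users separately takes $\Omega(n)$ ratings per user in the worst case.

Alternatively, one can search for a rank $k$ matrix consistent with noiseless data. Its entries are quadratic polynomials in $k(n+T)$ parameters, so by Warren's (1968) bound on sign patterns the possible error sets have VC dimension $O(k(n+T))$. Hence
$$m=O\!\left(\frac{k(n+T)\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)\tag{1}$$
samples give error $\epsilon$ with probability $1-\delta$. However, the search is NP-hard.

A third option is the max norm
$$\|X\|_{\max}=\min_{X_{ij}=\langle u_i,v_j\rangle}\ \max_i\|u_i\|\,\max_j\|v_j\| ,$$
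whose balls are described by semidefinite constraints. If all entries of $M$ are smaller than $2^b$, then $\|M\|_{\max}\le2^b\sqrt k$, which gives the bound in Table 1. For $b=\log n$ this bound already exceeds the number of entries of a square matrix.

Throughout, $\log$ has base two.

## 4. Proposed Algorithm

Since $2$ is invertible modulo an odd prime $p$, every dyadic number has a residue modulo $p$. For each residue $s$ we learn where $M$ is congruent to $s$, by solving
$$\min_{\|X\|_{\max}\le p^{k/2}}\ \frac1m\sum_{a=1}^m\Big|X_{i_aj_a}-\mathbf 1[y_a\equiv s \ (\mathrm{mod}\ p)]\Big|.\tag{2}$$

Some predicted residues will be wrong, so we use more primes than are needed to identify a rating. Let $\mathcal P$ be the shortest initial segment of the odd primes whose product $\Pi$ exceeds $2^{3b+3}$, and let $P=\max\mathcal P$. Chebyshev's estimate gives $P=O(b)$. For $\pm1$ ratings, $P=7$.

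**Algorithm 1** Rating prediction from residues

*Training.* For each $p\in\mathcal P$ and $s\in\{0,\dots,p-1\}$, compute a feasible solution $X^{p,s}$ of (2) whose value is within $\epsilon/(12P)$ of the optimum.

*Prediction at $(i,j)$.*

1. For each $p\in\mathcal P$, choose $s_p\in\arg\max_sX^{p,s}_{ij}$.
2. Compute an integer $z$ with $z\equiv s_p\pmod p$ for all $p\in\mathcal P$.
3. Find integers $\lambda,\mu$ with
$$1\le\lambda\le\Pi^{1/3},\qquad|\mu|\le2^b\,\Pi^{1/3},\qquad\lambda z\equiv\mu\pmod\Pi.\tag{3}$$
4. Output $\hat M_{ij}=\mu/\lambda$, or $0$ if (3) has no solution.

Training solves at most $P^2$ semidefinite programs. Problem (3) is an integer program in three variables, so it is solvable in polynomial time (Lenstra, 1983). The total time is polynomial in $n,T,m,b$ and $1/\epsilon$. The algorithm never computes a rank $k$ factorization.

## 5. Sample Complexity Analysis

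We now bound the error of Algorithm 1. All proofs are in the appendix. The first lemma shows that the true residues are feasible in (2).

**Lemma 1.** *Let $M$ be dyadic with rank at most $k$, and let $p$ be an odd prime. For every $s$, the matrix with entries $\mathbf 1[M_{ij}\equiv s\ (\mathrm{mod}\ p)]$ has max norm at most $p^{k/2}$.*

The second lemma is the standard generalization bound for the max norm.

**Lemma 2** (Bartlett & Mendelson, 2002; Srebro & Shraibman, 2005)**.** *Draw $m$ independent triples $(i,j,z)$ from any distribution on $[T]\times[n]\times\mathbb R$. With probability at least $1-\delta$, for all $X$ with $\|X\|_{\max}\le\rho$, the expectation of $\min(1,|X_{ij}-z|)$ exceeds its empirical mean by at most*
$$6\rho\sqrt{\frac{n+T}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

The third lemma shows that a few wrong residues do no harm.

**Lemma 3.** *Let $y$ be an integer with $|y|<2^b$. Suppose that the primes $p\in\mathcal P$ with $z\not\equiv y\pmod p$ have product at most $\Pi^{1/3}$. Then (3) has a solution, and every solution satisfies $\mu/\lambda=y$.*

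Together these give the following guarantee.

**Theorem 1.** *There is a universal constant $C$ with the following property. Take any distribution of triples with integer ratings $|y|<2^b$, and any dyadic matrix $M$ of rank at most $k$. If*
$$m\ \ge\ C\,P^{k+2}\,\frac{n+T+\log(1/\delta)}{\epsilon^2},\qquad P=O(b),$$
*then with probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{err}(\hat M)\le6\,\mathrm{err}(M)+\epsilon$.*

Compared with direct max-norm learning, the dependence on $b$ drops from exponential to polynomial for fixed $k$. Compared with (1), the dependence on $k$ rises from linear to exponential. The next section explains this loss.

## 6. Lower Bounds

A natural way to make ratings look random is to multiply a secret sign of the user by a secret sign of the item. This fails, because the resulting matrix has a large singular value, which a spectral method detects. We instead give every observed entry a *color* as a third index, and multiply in a secret sign of the color as well. The difficulty is to do so with exponentially many colors while keeping the rank small.

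**Parameters.** Fix an integer $h\ge1$ and a sufficiently large integer constant $\kappa=\kappa(h)$. Let $q$ be a large power of two, and set
$$N=\kappa q,\qquad w=(h+1)q-1,\qquad R=\binom Nw,\qquad r=1+N+\binom N{q-1},\qquad k=4\sum_{s=0}^h\binom Ns .$$
The colors are the $R$ subsets $S\subseteq[N]$ of size $w$. Every user and item will have a *type* in $\Gamma=\mathbb F_2^r$. For $h=1$ we have $k=4(N+1)$ and $R=2^{\Omega(k)}$, while $r$ is only about $\sqrt R$.

The first step stores an arbitrary table of $R$ numbers in a matrix of rank $k/2$.

**Lemma 4.** *There are distinct elements $g_S\in\Gamma$ and functions $\chi_S:\Gamma\to\{\pm1\}$, indexed by the colors, with the following property. For every $f\in\mathbb R^R$ there are vectors $u_f(\alpha),v_f(\beta)\in\mathbb R^{k/2}$ such that $K_f(\alpha,\beta)=\langle u_f(\alpha),v_f(\beta)\rangle$ satisfies*
$$K_f(\alpha,\alpha+g_S)=f_S\,\chi_S(\alpha)\qquad\text{for all }\alpha\in\Gamma\text{ and all }S.\tag{4}$$
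*Each coordinate of these vectors is either a constant in $\{0,1\}$ or a linear form in $f$ with coefficients of magnitude at most $2^h$. If $f\in\{\pm1\}^R$, then $K_f$ is dyadic and $|K_f|\le R$.*

The second step chooses the observed entries. We cannot observe all the pairs in (4), because short cycles among them would reveal relations in $f$. We make many copies of each type and keep a sparse set of pairs. Put
$$\Delta=\lfloor R^{1/20}\rfloor,\qquad L=(2\Delta)^r,\qquad T=n=2^rL,\qquad D_0=\Big\lfloor\frac R{4096\Delta^2}\Big\rfloor .$$
Take $L$ users and $L$ items of each type. Write $\alpha_i$ for the type of user $i$ and $\beta_j$ for the type of item $j$. The pair $(i,j)$ has color $S$ if $\beta_j=\alpha_i+g_S$. For a set $Q$ of colored pairs, let $\partial Q$ be the set of users, items and colors that occur an odd number of times in $Q$.

**Lemma 5.** *For large $q$ there is a set $E$ of at least $\Delta n/2$ colored pairs, in which every user and item occurs at most $10\Delta$ times, such that*
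$$|\partial Q|>\frac{|Q|}{4\log n}\qquad\text{for every }Q\subseteq E\text{ with }1\le|Q|\le D_0 .$$

Finally, draw independent uniform signs $a_i,a'_j,f_S$ and bits $c_i,c'_j$, and define
$$M_{ij}=a_i\,a'_j\,(-1)^{c_ic'_j}\,K_f(\alpha_i,\beta_j).\tag{5}$$
Without the factor $(-1)^{c_ic'_j}$, the ratings on $E$ would be affine over $\mathbb F_2$ in the secrets, and Gaussian elimination would predict them.

We need one definition. A *pseudo-expectation of degree $d$* for polynomial constraints $F_a=0$ and $G_a\ge0$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$. It must satisfy $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}[H^2]\ge0$, $\tilde{\mathbb E}[H^2G_a]\ge0$ and $\tilde{\mathbb E}[HF_a]=0$ whenever the argument has degree at most $d$. Its existence rules out a sum-of-squares refutation of degree $d$.

**Theorem 2.** *Fix an integer $h\ge1$. There is a constant $c>0$ such that for infinitely many $n$ there are integers*
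$$k=\Theta\big((\log\log n)^h\big),\qquad\Delta\ge\max\Big\{2^{ck^{1/h}},\ (\log n)^{(h+1)/21}\Big\},\qquad D\ge(\log n)^{3(h+1)/4},$$
*a set $E\subseteq[n]^2$ with $\Delta n/2\le|E|\le10\Delta n$, and a random $n\times n$ matrix $M$ with the following properties. The matrix is always dyadic, has rank at most $k$, has entries of magnitude at most $2^k$, and equals $\pm1$ on $E$. Moreover:*

*(a) For nonempty $Q\subseteq E$, the mean of $\prod_{e\in Q}M_e$ is zero if $|Q|\le D$. For larger $Q$ it has magnitude at most $2^{-D}$.*

*(b) Draw $e_0,e_1,\dots,e_m$ independently and uniformly from $E$. Let $\hat y$ be a polynomial of degree less than $D$ in $M_{e_1},\dots,M_{e_m}$, whose coefficients may depend arbitrarily on $E$ and $e_0,\dots,e_m$. For every convex loss $\ell\ge0$,*
$$\mathbb E\,\ell(\hat y\,M_{e_0})\ \ge\ \Big(1-\frac{2m}{\Delta n}\Big)\,\ell(0).$$

*(c) For every $y\in\{\pm1\}^E$, the following system in the variables $u_i,v_j\in\mathbb R^k$ has a pseudo-expectation of degree $\lfloor D/\log n\rfloor$:*
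$$\langle u_i,v_j\rangle=y_{ij}\ \text{ for }(i,j)\in E,\qquad u_{is}^2\le4^k,\qquad v_{js}^2\le4^k.$$

Part (b) covers the squared error and the squared hinge loss of RankSVM. With $o(\Delta)$ ratings per user, a low-degree predictor does essentially no better than predicting zero.

For $h=1$ the bound is $2^{\Omega(k)}$ ratings per user. On the same instances, (1) needs $O(k)$ and Algorithm 1 needs $O(7^k)$. Taking $h$ larger rules out any fixed polynomial in $k$ and $\log n$, at any fixed polylogarithmic degree.

In part (c), Warren's bound shows that only $2^{O(kn\log\Delta)}=2^{o(|E|)}$ choices of $y$ are feasible. Thus almost all of these systems have no solution, and yet sum-of-squares of degree $\lfloor\sqrt{\log n}\rfloor$ refutes none of them.

The large unobserved entries are necessary, since the max norm handles bounded matrices. After rescaling, the theorem concerns matrices with entries in $[-1,1]$ that must be predicted to $O(k)$ bits.

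**Comparison with the nuclear norm.** A rank $k$ matrix whose entries are *all* $\pm1$ has nuclear norm at most $\sqrt{knT}$. This relation is what connects norm-based bounds, such as that of Cheng et al. (2018), to the rank. It fails exponentially when only the sampled entries are $\pm1$.

**Proposition 1.** *For infinitely many $k$ there are a dyadic square matrix $M$ of rank at most $k$, and a sampling distribution with uniform user and item marginals on whose support $M_{ij}=\pm1$, such that*
$$\mathbb E\max(0,1-M_{ij}X_{ij})^2\le\tfrac14\quad\Longrightarrow\quad\|X\|_*\ge2^{\Omega(k)}\sqrt{nT}.$$

Since $\|X\|_*\le\sqrt{nT}\,\|X\|_{\max}$, the exponential dependence on $k$ in Lemma 1 is also necessary.

## 7. Conclusions

For dyadic scores and ratings of polylogarithmic bit length, fixed rank alone permits exact prediction in polynomial time from nearly linearly many samples, under any distribution. For $\pm1$ ratings and $T=n$, our algorithm uses $2^{O(k)}$ ratings per user, and low-degree predictors need $2^{\Omega(k)}$.

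We have not proved a lower bound against all polynomial-time algorithms. Low-degree and sum-of-squares bounds are standard evidence for one, but they do not imply it. A reduction from a standard cryptographic assumption remains open. It is also open whether the gap can be polynomial in $n$ at polylogarithmic rank, and whether the dependence on $b$ in Theorem 1 can be removed.

## References

Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

Bhojanapalli, S. and Jain, P. Universal matrix completion. In *ICML*, 2014.

Candès, E. J. and Recht, B. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

Chattopadhyay, A., Lovett, S., and Vinyals, M. Equality alone does not simulate randomness. In *CCC*, 2019.

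Chawin, D. and Haviv, I. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

Cheng, M., Davidson, I., and Hsieh, C.-J. Extreme learning to rank via low rank assumption. In *ICML*, 2018.

Cheng, Y. and Ge, R. Non-convex matrix completion against a semi-random adversary. In *COLT*, 2018.

Daniely, A., Linial, N., and Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

Dvir, Z. and Gopi, S. 2-server PIR with subpolynomial communication. *JACM*, 2016.

Frankl, P. and Wilson, R. M. Intersection theorems with geometric consequences. *Combinatorica*, 1981.

Goldreich, O., Ron, D., and Sudan, M. Chinese remaindering with errors. *IEEE Trans. Inf. Theory*, 2000.

Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*, 2001.

Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. Computational limits for matrix completion. In *COLT*, 2014.

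Hatami, H., Hosseini, K., and Lovett, S. Sign rank vs discrepancy. In *CCC*, 2020.

Hopkins, S. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

Kelner, J., Li, J., Liu, A., Sidford, A., and Tian, K. Matrix completion in almost-verification time. In *FOCS*, 2023.

Lenstra, H. W. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 1983.

Mossel, E., Shpilka, A., and Trevisan, L. On ε-biased generators in NC⁰. *Random Struct. Algorithms*, 2006.

Peeters, R. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 1996.

Recht, B. A simpler approach to matrix completion. *JMLR*, 2011.

Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS*, 2008.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

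Shamir, O. and Shalev-Shwartz, S. Matrix completion with the trace norm: Learning, bounding, and transducing. *JMLR*, 2014.

Srebro, N., Alon, N., and Jaakkola, T. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

Srebro, N. and Shraibman, A. Rank, trace-norm and max-norm. In *COLT*, 2005.

Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

## Appendix A. Proofs for Section 5

### A.1. Proof of Lemma 1

Reduction modulo $p$ is a ring homomorphism from $\mathbb Z[1/2]$ to $\mathbb F_p$. All minors of $M$ of order $k+1$ vanish, so the same holds after reduction. The reduced matrix therefore has at most $p^k$ distinct rows, and so does the indicator matrix.

List the distinct rows of the indicator matrix. Let $u_i$ be the standard basis vector that points to the row of user $i$. Let $v_j$ collect the $j$-th entries of the listed rows. Then $\langle u_i,v_j\rangle$ is the required entry, $\|u_i\|=1$, and $\|v_j\|\le p^{k/2}$. ∎

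### A.2. Proof of Lemma 2

By Grothendieck's inequality, the unit max-norm ball lies in twice the convex hull of the rank one sign matrices. There are at most $2^{n+T}$ of these. Massart's finite class lemma thus bounds the Rademacher complexity of the ball of radius $\rho$ by
$$2\rho\sqrt{2(n+T)\ln2/m}\le3\rho\sqrt{(n+T)/m}.$$
The loss is $1$-Lipschitz and takes values in $[0,1]$. The claim follows from the contraction inequality and the Rademacher generalization bound. ∎

### A.3. Proof of Lemma 3

Let $\Lambda\le\Pi^{1/3}$ be the product of the primes at which $z$ and $y$ disagree. Then $\Lambda z\equiv\Lambda y\pmod\Pi$, so $(\Lambda,\Lambda y)$ solves (3).

Any solution $(\lambda,\mu)$ satisfies $\Lambda\mu\equiv\Lambda\lambda z\equiv\Lambda\lambda y\pmod\Pi$. Both $\Lambda\mu$ and $\Lambda\lambda y$ have magnitude at most $2^b\Pi^{2/3}<\Pi/2$. They are therefore equal. ∎

### A.4. Proof of Theorem 1

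Let $\hat\eta$ be the empirical error of $M$. By Hoeffding's inequality, $\hat\eta\le\eta+\sqrt{\ln(2/\delta)/(2m)}$ with probability at least $1-\delta/2$. Apply Lemma 2 to each pair $(p,s)$, with target $z_s=\mathbf 1[y\equiv s\ (\mathrm{mod}\ p)]$ and failure probability $\delta/(2P^2)$. We work on the intersection of these events, which has probability at least $1-\delta$.

Fix $p$. The matrices of Lemma 1 are feasible in (2). Their losses, summed over $s$, equal zero on a sample with $y=M_{ij}$ and are at most two on any other sample. Hence the empirical losses of the matrices $X^{p,s}$ sum to at most $2\hat\eta+\epsilon/12$.

Consider a test triple whose true residue is $s^*$. If $s_p\ne s^*$, then $X^{p,s_p}_{ij}\ge X^{p,s^*}_{ij}$, and so
$$|X^{p,s^*}_{ij}-1|+|X^{p,s_p}_{ij}|\ge1 .$$
This implies $\sum_s\min(1,|X^{p,s}_{ij}-z_s|)\ge1$. Taking expectations, for $C$ large enough,
$$\Pr[s_p\ne s^*]\le2\hat\eta+\frac\epsilon{12}+P\left(6P^{k/2}\sqrt{\frac{n+T}m}+\sqrt{\frac{\ln(2P^2/\delta)}{2m}}\right)\le2\eta+\frac\epsilon3 .$$

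Let $\Lambda$ be the product of the primes whose residues are mispredicted. Weighting the last bound by $\ln p$ and summing gives $\mathbb E\ln\Lambda\le(2\eta+\epsilon/3)\ln\Pi$. By Markov's inequality, $\Pr[\Lambda>\Pi^{1/3}]\le6\eta+\epsilon$. Outside this event, Lemma 3 gives $\hat M_{ij}=y$. ∎

## Appendix B. Proofs for Section 6

### B.1. Proof of Lemma 4

**The set system.** For a color $S$, define a binary vector $t_S$ of length $1+\binom N{q-1}$. Its first coordinate is $1$. Its other coordinates are $\mathbf 1[B\subseteq S]$, where $B$ ranges over the subsets of $[N]$ of size $q-1$. Then
$$\langle t_S,t_{S'}\rangle\equiv1+\binom{|S\cap S'|}{q-1}\pmod2 .$$
Since $q$ is a power of two, Lucas's theorem says that $\binom z{q-1}$ is odd exactly when $z\equiv-1\pmod q$. Therefore
$$\langle t_S,t_{S'}\rangle\equiv0\pmod 2\iff|S\cap S'|\in\{q-1,\,2q-1,\,\dots,\,(h+1)q-1\}.\tag{6}$$
The last value in this list is $w$, and it occurs only when $S=S'$. To remove the others, we use the real polynomial
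$$\psi(z)=\frac1{h!}\prod_{s=1}^h\Big(\frac{z+1}q-s\Big).$$
It vanishes at the first $h$ values in (6), and $\psi(w)=1$.

We need two more properties of $\psi$. First, $|\psi|\le1$ on $[0,w]$. Indeed, if $(z+1)/q\in[j,j+1]$ with $0\le j\le h$, the product has magnitude at most $j!\,(h-j)!\le h!$.

Second, $\psi$ is dyadic on the integers. It is the binomial polynomial $\binom\theta h$ evaluated at the dyadic number $\theta=(z+1)/q-1$. For each odd prime $p$, this $\theta$ is a $p$-adic integer, and binomial polynomials map $p$-adic integers to $p$-adic integers. So no odd prime divides the denominator of $\psi(z)$.

**The matrix.** Write a type as $\alpha=(\alpha',\alpha'')$, where $\alpha''$ consists of the last $N$ coordinates. Set
$$g_S=(t_S,\mathbf 1_S),\qquad\chi_S(\alpha)=(-1)^{\langle t_S,\alpha'\rangle},\qquad Z(\alpha,\beta)=\{l\in[N]:\alpha''_l\ne\beta''_l\}.$$
The elements $g_S$ are distinct. Define
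$$K_f(\alpha,\beta)=\sum_{S'}f_{S'}\,\frac{\chi_{S'}(\alpha)+\chi_{S'}(\beta)}2\;\psi\big(|S'\cap Z(\alpha,\beta)|\big).\tag{7}$$
For $f\in\{\pm1\}^R$, every term is dyadic and has magnitude at most one.

Now let $\beta=\alpha+g_S$, so that $Z(\alpha,\beta)=S$. If $\langle t_{S'},t_S\rangle$ is odd, the two characters in the term $S'$ cancel. If it is even and $S'\ne S$, then $\psi$ vanishes by (6). Only the term $S'=S$ remains, and it equals $f_S\chi_S(\alpha)$. This proves (4).

**The factorization.** Regard bits as the real numbers $0$ and $1$. Then
$$|S'\cap Z(\alpha,\beta)|=\sum_{l\in S'}\big(\alpha''_l+\beta''_l-2\alpha''_l\beta''_l\big).$$
For fixed $\alpha$, the function $\psi(|S'\cap Z(\alpha,\beta)|)$ is thus a multilinear polynomial of degree at most $h$ in $\beta''\in\{0,1\}^N$. It is bounded by one on the cube. By Möbius inversion, its coefficients have magnitude at most $2^h$.

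Expand the half of (7) that contains $\chi_{S'}(\alpha)$ in the $k/4$ monomials of degree at most $h$ in $\beta''$. The coefficient of each monomial depends only on $\alpha$ and $f$. It is a linear form in $f$ with coefficients of magnitude at most $2^h$. Expand the other half in the monomials of $\alpha''$ in the same way. Concatenating the two expansions gives $u_f(\alpha)$ and $v_f(\beta)$. ∎

### B.2. Proof of Lemma 5

View the colored pairs as the edges of a bipartite graph. A vertex is specified by its side, its type and a copy number in $[L]$. Each vertex meets exactly $RL$ colored pairs. Keep every pair independently with probability $\Delta/(RL)$, and call the result $G$. It has $\Delta n$ edges in expectation.

Obtain $E$ from $G$ by deleting every edge that lies on a cycle of length less than $r$, and every edge that meets a vertex of degree greater than $10\Delta$ in $G$.

**Many edges remain.** A cycle of length $\ell$ is determined by the type of a starting user, its $\ell$ colors and its $\ell$ copy numbers. The expected number of such cycles in $G$ is therefore at most $2^r\Delta^\ell$. The expected number of edges on cycles shorter than $r$ is at most
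$$2^r\sum_{\ell<r}\ell\Delta^\ell\le2^r(2\Delta)^r=n.$$

Given that an edge is present, Markov's inequality shows that each endpoint has $10\Delta$ or more other edges with probability at most $1/10$. For $\Delta\ge10$ we obtain $\mathbb E|E|\ge0.8\Delta n-n\ge0.7\Delta n$. Since $|E|\le10\Delta n$ always,
$$\Pr\big[|E|\ge\Delta n/2\big]\ge0.02 .\tag{8}$$

**No small set has a small boundary.** Call a set $Q$ of $\ell$ colored pairs *bad* if $1\le\ell\le D_0$, it contains no cycle shorter than $r$, and
$$|\partial Q|\le\tau:=\frac{\ell}{4\log n}.$$
A bad set has $\ell\ge r$. Indeed, if $\partial Q$ is empty then $Q$ contains a cycle, and otherwise $\ell\ge4\log n\ge r$.

Remove cycles from $Q$ until a forest remains. At most $\ell/r$ cycles are removed, and the parity of each degree is preserved. The forest has at most $\tau$ vertices of odd degree, so it splits into at most $\tau/2$ edge-disjoint paths.

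List the edges of $Q$ along these paths and cycles, starting each cycle at a user. The following data determine $Q$.

1. The lengths of the pieces, and which pieces are paths. There are at most $4^\ell$ choices.
2. The sequence of colors. Mark one position for each color that occurs an odd number of times, and pair the remaining positions so that partners have equal colors. This gives at most $2^\ell R^\tau(\ell R)^{\ell/2}$ choices.
3. The first vertex of each path. There are at most $(2n)^{\tau/2}\le n^\tau$ choices.
4. The type of the first user of each cycle. There are at most $(2^r)^{\ell/r}=2^\ell$ choices.
5. The copy number of the vertex reached by each edge. There are $L^\ell$ choices.

The types of all later vertices follow from the colors. The copy number of the first vertex of a cycle is supplied by its last edge.

Because the $g_S$ are distinct, $R\le2^r\le n$. Hence $(Rn)^\tau\le n^{2\tau}\le2^\ell$, and the number of bad sets of size $\ell$ is at most $(32L\sqrt{\ell R})^\ell$. Each lies in $G$ with probability $(\Delta/(RL))^\ell$. The probability that $G$ contains a bad set is therefore at most
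$$\sum_{\ell=r}^{D_0}\Big(32\Delta\sqrt{\ell/R}\Big)^\ell\le\sum_{\ell\ge r}2^{-\ell}=2^{1-r}.$$

For large $q$ this is smaller than the probability in (8). Some outcome thus has $|E|\ge\Delta n/2$ and contains no bad set. Since $E$ has no cycle shorter than $r$, it satisfies the lemma. ∎

### B.3. Proof of Theorem 2

**Parameters.** The usual bounds on binomial coefficients give
$$\log R\ge\big((h+1)q-1\big)\log\frac\kappa{h+1},\qquad\log r\le q\log(e\kappa)+1 .$$
Also $\log n=r\log(4\Delta)\le r(N+2)$. Choose $\kappa>h+1$ so large that $\log(e\kappa)<1.005\log(\kappa/(h+1))$. For large $q$ we then have
$$(\log n)^{h+1}\le R^{1.01}.\tag{9}$$

Set $D=\lfloor D_0/(100\Delta^2)\rfloor$, which is $\Omega(R^{0.8})$. Since $1.01\cdot\frac34<0.8$ and $1.01/21<1/20$, inequality (9) gives the stated bounds on $D$ and $\Delta$ in terms of $\log n$. Moreover $k=\Theta(q^h)$, while $\log R$ and $\log\log n$ are both $\Theta(q)$. This gives the remaining bounds on $k$ and $\Delta$.

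Take $E$ from Lemma 5 and $M$ from (5). The matrix $(-1)^{c_ic'_j}=1-2c_ic'_j$ has rank at most two, and rank is submultiplicative under entrywise products. Hence $M$ has rank at most $k$. By Lemma 4 it is dyadic and bounded by $R\le2^k$. On an edge $(i,j)$ of color $S$,
$$M_{ij}=\chi_S(\alpha_i)\,a_i\,a'_j\,f_S\,(-1)^{c_ic'_j}\in\{\pm1\}.\tag{10}$$

**Part (a).** Let $B_Q$ be the $0/1$ matrix with ones exactly on $Q$. By (10), $\prod_{e\in Q}M_e$ is the product of a fixed sign, the secret signs indexed by $\partial Q$, and $(-1)^{c^\top B_Qc'}$. Its mean is zero when $\partial Q\ne\emptyset$. By Lemma 5, this covers every nonempty $Q$ with $|Q|\le D_0$.

If $\partial Q=\emptyset$, then $|Q|>D_0$. The magnitude of the mean is then $\Pr[B_Qc'=0]=2^{-\mathrm{rank}(B_Q)}$, with the rank taken over $\mathbb F_2$.

To bound this rank, select a one in $B_Q$, delete all rows that have a one in its column, and repeat. Each step removes at most $(10\Delta)^2$ ones. The selected entries form the diagonal of a triangular submatrix. Thus $\mathrm{rank}(B_Q)\ge|Q|/(100\Delta^2)\ge D$.

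**Part (b).** The event $e_0\notin\{e_1,\dots,e_m\}$ has probability at least $1-m/|E|\ge1-2m/(\Delta n)$. Condition on positions for which it holds. Using $M_e^2=1$, write $\hat y$ as a multilinear polynomial in the distinct observed entries.

Every monomial of $\hat yM_{e_0}$ is then a product over a nonempty set of at most $D$ edges. By (a), $\hat yM_{e_0}$ has conditional mean zero. Jensen's inequality gives conditional loss at least $\ell(0)$. On the complementary event the loss is nonnegative.

**Part (c).** Fix $y$. Treat $a_i,a'_j,f_S$ as variables whose squares equal one. For each edge $(i,j)\in E$ of color $S$, impose
$$a_i\,a'_j\,f_S=y_{ij}\,\chi_S(\alpha_i).\tag{11}$$
Let $t$ be the largest even integer not exceeding $D_0/(8\log n)$. For large $q$, we have $t\ge\max(4,2D/\log n)$.

We follow the construction of Grigoriev and Schoenebeck. Write $z_I$ for the product of the variables in a set $I$. Start with the equations (11) and $z_\emptyset=1$. From $z_I=\sigma$ and $z_J=\sigma'$, derive $z_{I\triangle J}=\sigma\sigma'$ whenever $|I\triangle J|\le t$.

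We claim that every derived equation is the product of (11) over a set $Q$ with $|Q|<D_0/2$. This holds at the start. A derivation step takes the symmetric difference $Q$ of two such sets, so $|Q|<D_0$. If $|Q|\ge D_0/2$, Lemma 5 gives $|\partial Q|>t$, and the step is not allowed. This proves the claim.

Lemma 5 also shows that such a set has empty boundary only if it is empty. So $z_\emptyset=-1$ is never derived, and no monomial receives both signs.

For $|I|\le t$, set $\tilde{\mathbb E}z_I=\sigma$ if $z_I=\sigma$ is derived, and $\tilde{\mathbb E}z_I=0$ otherwise. Extend linearly, after replacing squares of variables by one. By closure under the derivation rule, $\tilde{\mathbb E}$ respects all multiples of (11) of degree at most $t$.

To check positivity, call two sets $I,J$ of size at most $t/2$ equivalent if an equation for $z_{I\triangle J}$ is derived. The derivation rule makes this an equivalence relation. In a class with representative $I_0$, it also gives
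$$\tilde{\mathbb E}[z_Iz_J]=\tilde{\mathbb E}[z_Iz_{I_0}]\;\tilde{\mathbb E}[z_Jz_{I_0}].$$
The moment matrix is therefore block diagonal with positive semidefinite blocks of rank one. Thus $\tilde{\mathbb E}$ is a pseudo-expectation of degree $t$ for (11).

Now substitute $u_i=a_iu_f(\alpha_i)$ and $v_j=a'_jv_f(\beta_j)$, padded with zeros to length $k$. This at most doubles degrees. Identity (4) holds for all real $f$, so on an edge of color $S$,
$$\langle u_i,v_j\rangle-y_{ij}=\chi_S(\alpha_i)\big(a_ia'_jf_S-y_{ij}\chi_S(\alpha_i)\big).$$
The equality constraints are therefore respected.

It remains to check the bounds on the coordinates. They are immediate for the constant coordinates in Lemma 4. The square of any other coordinate reduces to $(\sum_S\theta_Sf_S)^2$ with $|\theta_S|\le2^h$. Using $f_S^2=1$,
$$4^k-\Big(\sum_S\theta_Sf_S\Big)^2=\Big(4^k-R\sum_S\theta_S^2\Big)+\sum_{\{S,S'\}}\big(\theta_Sf_S-\theta_{S'}f_{S'}\big)^2,$$
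where the last sum is over unordered pairs of distinct colors. The constant term is nonnegative because $2^hR\le2^k$. The right side is thus a sum of squares.

The substitution therefore yields a pseudo-expectation of degree $t/2\ge D/\log n$ for the system in (c). ∎

### B.4. Proof of Proposition 1

Take $h=1$, with one user and one item of each type, so that here $n=T=2^r$. Sample uniformly from all $2^rR$ colored pairs, and let $M=K_f$ for $f\in\{\pm1\}^R$.

Let $Y$ equal $M$ on the colored pairs and zero elsewhere. By (4), $Y=\sum_Sf_SB_S$ for fixed signed permutation matrices $B_S$. For independent uniform signs, the matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1) states that $\mathbb E\|Y\|\le\sqrt{2v\ln(n+T)}$. Here $v$ is the larger of $\|\sum_SB_SB_S^\top\|$ and $\|\sum_SB_S^\top B_S\|$, and both equal $R$. Fix $f$ with $\|Y\|\le\sqrt{2R(r+1)}$.

If $X$ has squared hinge risk at most $1/4$, Jensen's inequality gives $\mathbb E[M_{ij}X_{ij}]\ge1/2$. By duality of the operator and nuclear norms,
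$$\frac12\le\frac{\langle Y,X\rangle}{2^rR}\le\sqrt{\frac{2(r+1)}R}\cdot\frac{\|X\|_*}{\sqrt{nT}} .$$
The estimates leading to (9) give $r\le R^{0.505}$ for $h=1$. Since $R=2^{\Omega(k)}$, we conclude that $\|X\|_*\ge2^{\Omega(k)}\sqrt{nT}$. ∎
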